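\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}\usepackage{algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Mor}{\mathcal{M}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{Gradient-Free Methods for Convex-Concave Stochastic Saddle-Point Problems with Error Linear in the Oracle Inexactness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Gradient-Free Methods with Error Linear in the Inexactness}
\institute{}
\maketitle

\begin{abstract}
We study non-smooth convex-concave stochastic saddle-point problems in dimension $n$, given a two-point zeroth-order oracle whose values carry a deterministic error of size at most $\Delta$. In an $\ell_p$ set-up with $1/p+1/q=1$, the method of Beznosikov, Sadiev and Gasnikov reaches accuracy $\varepsilon$ with $\tO(n^{2/q}/\varepsilon^2)$ calls, but its best known analysis needs $\Delta=\mathcal O(\varepsilon^2/\sqrt n)$. We keep this number of calls, up to logarithmic factors, and make the admissible error linear in $\varepsilon$. If the random Lipschitz constant has an exponential tail, we allow $\Delta\approx\varepsilon/n$ for $4/3\le p\le2$, and then the number of calls and the noise level are both nearly optimal for small $\varepsilon$. For $1\le p<4/3$ we allow $\Delta\approx\varepsilon/n^{3/2-2/q}$. The method works on arbitrary convex compact sets and queries only feasible points. Under the original second-moment assumption, a variant allows $\Delta\approx\varepsilon^{1+\alpha}/n$ in the Euclidean set-up, for every fixed $\alpha>0$.
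\end{abstract}

\section{Introduction}

When the payoff of a game comes from a simulator or an experiment, one observes only its values, and these contain a systematic error as well as a random one. We consider this situation for the problem
\begin{equation}\label{problem}
\min_{x\in\X}\max_{y\in\Y}\varphi(x,y),
\end{equation}
where $\varphi$ is convex-concave and $M$-Lipschitz in the Euclidean norm, and the total dimension is $n$. Averaging removes the random error. It does not remove the systematic one, whose size we denote by $\Delta$.

Beznosikov, Sadiev and Gasnikov \cite{BSG} solve \eqref{problem} by mirror descent with the two-point estimator of \cite{Shamir}. Take an $\ell_p$ set-up with $p\in[1,2]$, $1/p+1/q=1$ and Bregman diameter $\Omega$. With the best smoothing radius, their main theorem bounds the expected duality gap after $N$ calls by
\begin{equation}\label{old}
\tO\left(\frac{n^{1/q}M\Omega}{\sqrt N}+\sqrt{n^{1/2+1/q}M\Omega\Delta}\right).
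\end{equation}
The first term is optimal up to logarithms \cite{DJWW,DornLB}. In the second, Dvinskikh et al.\ \cite{Dvinskikh} replaced $n^{1/2+1/q}$ by $n^{1/2}$. Accuracy $\varepsilon$ then requires $\Delta=\mathcal O(\varepsilon^2/(\sqrt nM\Omega))$, and the same condition appears in the recent work \cite{DornAd}. All these methods evaluate the function outside the feasible set.

The lower bound of Risteski and Li \cite{RL}, sharpened in \cite{DornAd}, rules out only noise above $\max\{\varepsilon^2/\sqrt n,\varepsilon/n\}$ (for $M=\Omega=1$, up to logarithms). For minimization, the level $\varepsilon/n$ is reached by simulated annealing \cite{BLNR}, at the price of $\tO(n^{4.5})$ evaluations even without random noise. The comparison in \cite{Dvinskikh} lists no method that combines this level with the optimal number of calls. This raises the question of whether the square root in \eqref{old} is the price of the optimal first term. We show that it is not.

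\subsection{Our contributions}

Our main result (Theorem~\ref{th_main} and Corollary~\ref{cor}) replaces \eqref{old} by
\begin{equation}\label{new}
\tO\left(\frac{n^{1/q}M\Omega}{\sqrt N}+n^{\max\{1,\;3/2-2/q\}}\,\Delta\right).
\end{equation}
For $p\in[4/3,2]$ the second term is $n\Delta$, and both terms are optimal up to logarithms. On simplices the number of calls remains polylogarithmic in $n$. All queries lie in $\X\times\Y$, and nothing is assumed about the shape of these sets.

Theorem~\ref{th_main} assumes an exponential tail for the random Lipschitz constant, whereas \cite{BSG} assumes a second moment. Under the assumptions of \cite{BSG} and for $p=2$, Theorem~\ref{th_var} allows $\Delta\approx\varepsilon^{1+\alpha}/n$ with $\tO(n/\varepsilon^2)$ calls. We also prove that, on the simplex, a method with $\tO(1/\varepsilon^2)$ feasible queries cannot tolerate noise above $\tO(\varepsilon/n)$, even at low accuracy.

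The main new ingredient is a dyadic correction scheme. After each dyadic block of rounds, a player discards the state reached inside the block and recomputes it by one proximal step on the average loss of the block. Longer blocks permit stronger smoothing and hence smaller bias, and the errors of the levels only add up. The schedule of blocks is that of a binary counter, as in \cite{BS}.

The other tools are known. The proximal step is accelerated stochastic dual averaging \cite{Lan,Xiao}, applied to a soft Moreau envelope (the local entropy of \cite{Chaudhari}) at the temperature $\varepsilon/n$ used in \cite{BLNR}. We estimate its gradient with the proximal sampler \cite{LST,CCSW}, implemented from stochastic values as in \cite{GLL,CCDR}. The Holley--Stroock lemma has been applied to approximately convex functions before, for example in \cite{Ozgul}. Theorem~\ref{th_var} nests the multilevel estimator of \cite{Asi,BG}.

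\section{Notation and Definitions}

The sets $\X\subset\R^{n_x}$ and $\Y\subset\R^{n_y}$ are convex and compact, $\Z=\X\times\Y$, and $n=n_x+n_y\ge2$. When working with one player we regard its set as a subset of $\R^n$ by adding dummy coordinates. We fix $p\in[1,2]$ and put $\nu=n^{2/q}\in[1,n]$. Then
\[
\|s\|_q\le\|s\|_2\le\|s\|_p,\qquad \|s\|_2^2\le\tfrac n\nu\|s\|_q^2,\qquad \|s\|_q^2\le\nu\|s\|_\infty^2 .
\]
The letters $c,C$ denote positive absolute constants that may change from line to line.

\begin{definition}[Bregman divergence]
For a convex function $d$ that is differentiable at $v$, let $V^d_v(u)=d(u)-d(v)-\la\nabla d(v),u-v\ra$.
\end{definition}

\begin{definition}[Proximal set-up]
An $\ell_p$ set-up consists of a continuous function $d$ on $\Z$ that is $1$-strongly convex w.r.t.\ $\|\cdot\|_p$, a point $z_1=(x_1,y_1)\in\Z$ at which $d$ is differentiable, and a number $\Omega$ with $V^d_{z_1}\le\Omega^2/2$ on $\Z$.
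\end{definition}
The Bregman diameter of \cite{BSG} is a valid $\Omega$. For two simplices and $p=1$, the entropy gives $\Omega^2=\mathcal O(\ln n)$.

\begin{definition}[Moreau envelope]
For a continuous $f$ on $\X$, $\rho>0$ and $w\in\R^n$, let
$\Mor_\rho f(w)=\min_{x\in\X}\{f(x)+\|x-w\|_2^2/(2\rho)\}$.
\end{definition}

\begin{definition}[Duality gap]
$\varepsilon_{sad}(x,y)=\max_{y'\in\Y}\varphi(x,y')-\min_{x'\in\X}\varphi(x',y)$.
\end{definition}

\section{Main Result}

\subsection{Non-smooth saddle-point problem}\label{sec:main}

We use the oracle of \cite{BSG}. One \emph{call} takes two points $z,z'$, draws a fresh $\xi$, and returns $\tilde\varphi(z,\xi)$ and $\tilde\varphi(z',\xi)$, where
\begin{equation}\label{oracle}
\tilde\varphi(z,\xi)=\varphi(z,\xi)+\delta(z),\qquad \E_\xi\varphi(z,\xi)=\varphi(z),\qquad|\delta(z)|\le\Delta .
\end{equation}
The function $\delta$ is fixed and measurable, and otherwise arbitrary. Only the mean $\varphi$ has to be convex-concave. In this subsection we assume that
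\begin{equation}\label{light}
\varphi(\cdot,\xi)\text{ is $M(\xi)$-Lipschitz on $\Z$ w.r.t. }\|\cdot\|_2,\qquad \E\exp(M(\xi)/M)\le e .
\end{equation}
This holds, for example, if $M(\xi)\le M$. By Jensen's inequality, $\varphi$ is $M$-Lipschitz.

We count oracle calls only. The remaining operations are taken to be exact. They are prox steps, sampling from a Gaussian restricted to $\X$ or $\Y$, and computing the mean of such a Gaussian.

In the lemmas and algorithms we rescale so that $M=\Omega=1$. Then $\X$ and $\Y$ have Euclidean diameter at most $2$. The method has an integer parameter $J\ge1$, and we put
\[
T=2^J,\qquad \eta=T^{-1/2},\qquad \theta=\frac1{5J},\qquad \ell=\ln\frac{2n}{\eta}.
\]
We write $a\lesssim b$ for $a\le C\ell^Cb$. In particular, $1/\theta\lesssim1$. Constructions are described for the player $x$; for the player $y$, replace $\varphi$ by $-\varphi$.

We first make the prox-function smooth. Let
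\[
\psi(w)=\min_{x\in\X}\Big\{2V^d_{z_1}(x,y_1)+\tfrac n\nu\|x-w\|_2^2\Big\},\qquad V=V^\psi .
\]

\begin{lemma}\label{lem:prox}
We have $V_{x_1}\le1$ on $\X$, and for all $u,v,w\in\R^n$
\begin{equation}\label{triangle}
\tfrac12\|u-v\|_p^2\le V_v(u)\le(1+\theta)V_v(w)+\frac{2n}{\theta\nu}\|u-w\|_2^2 .
\end{equation}
\end{lemma}
\begin{proof}
The function $\psi$ is non-negative, vanishes at $x_1$ and is at most $1$ on $\X$. Hence $V_{x_1}=\psi\le1$ there. Its conjugate is the conjugate of a $2$-strongly convex function plus $\frac{\nu}{4n}\|\cdot\|_2^2$. Both summands are $\frac12$-smooth w.r.t.\ $\|\cdot\|_q$, so $\psi$ is $1$-strongly convex w.r.t.\ $\|\cdot\|_p$.

The function $V_v$ is non-negative and $\frac{2n}\nu$-smooth w.r.t.\ $\|\cdot\|_2$, so $\|\nabla V_v(w)\|_2^2\le\frac{4n}\nu V_v(w)$. Smoothness now gives
$V_v(u)\le\big(\sqrt{V_v(w)}+\sqrt{n/\nu}\,\|u-w\|_2\big)^2$, and Young's inequality gives \eqref{triangle}. \qed
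\end{proof}

The method produces points $z_t=(x_t,y_t)$, $t\le T$. For a set $B$ of past rounds, the \emph{block loss} of the player $x$ is
\[
f(x)=\frac1{|B|}\sum_{t\in B}\varphi(x,y_t).
\]
It is convex and $1$-Lipschitz. Let $\omega=(t,\xi)$ with $t$ uniform in $B$, and put $f(x,\omega)=\varphi(x,y_t,\xi)$ and $\tilde f(x,\omega)=\tilde\varphi(x,y_t,\xi)$. One call evaluates $\tilde f(\cdot,\omega)$ at two points. The mean $\tilde f=\E_\omega\tilde f(\cdot,\omega)$ satisfies $|\tilde f-f|\le\Delta$. Block losses are accessed through the following object.

\begin{definition}[Surrogate]
Let $h\in[\eta,1/\eta]$ and $\bar\rho=\theta\nu h/(4n)$. An $h$-surrogate of $f$ consists of a convex function $F$ on $\R^n$, an integer $m\ge1$, and a random vector $g(w)$ that can be drawn at any $w\in\X$. For all $w\in\X$ we require:
\begin{itemize}
\item[(S1)] $F(w)\ge\Mor_{\bar\rho}f(w)$ and $F(w)-f(w)\lesssim\eta$;
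\item[(S2)] $\nabla F$ is $\theta m^2/(8h)$-Lipschitz w.r.t.\ $\|\cdot\|_2$;
\item[(S3)] $\|\E g(w)-\nabla F(w)\|_q^2\lesssim\eta/h$ and $\E\|g(w)-\E g(w)\|_q^2\lesssim m\eta/h$;
\item[(S4)] one draw of $g(w)$ takes $\lesssim\nu h/(m\eta)$ calls in expectation.
\end{itemize}
\end{definition}

The function $F$ appears only in the analysis. We now state the method, with
\[
a_j=(1+5\theta)^j/\eta,\qquad h_j=2^j/a_j\qquad(0\le j\le J).
\]
Note that $a_J\le e/\eta$ and $\eta\le h_j\le2^j\eta\le1/\eta$.

\begin{algorithm}[ht]
\caption{Dyadic zeroth-order saddle-point method}\label{alg}
\begin{algorithmic}
\State Run \Call{Play}{$J,z_1$} and output $\bar z=\frac1T\sum_{t=1}^Tz_t$.
\Procedure{Play}{$j,(v^x,v^y)$}
\If{$j=0$} record $(v^x,v^y)$ as the next point $z_t$.
\Else
\State Run \Call{Play}{$j-1,(v^x,v^y)$}.
\State Let $f^x,f^y$ be the block losses of the $2^{j-1}$ rounds just recorded.
\State $v^x_+=$ \Call{Step}{$f^x,v^x,h_{j-1}$}, \ $v^y_+=$ \Call{Step}{$f^y,v^y,h_{j-1}$}.
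\State Run \Call{Play}{$j-1,(v^x_+,v^y_+)$}.
\EndIf
\EndProcedure
\Procedure{Step}{$f,v,h$}
\State Take an $h$-surrogate $(F,m,g)$ of $f$.
\State $b=\theta/h$, \ $\mu=(1+2\theta)/h$, \ $A_0=0$, \ $v_0=\bar v_0=v$.
\For{$k=1,\dots,m$}
\State $\alpha_k=\frac{2k}{m(m+1)}$, \ $A_k=A_{k-1}+\alpha_k$.
\State $w_k=(A_{k-1}\bar v_{k-1}+\alpha_kv_{k-1})/A_k$; draw $g_k=g(w_k)$.
\State $v_k=\arg\min_{u\in\X}\Psi_k(u)$, where $\Psi_k(u)=\sum_{i\le k}\alpha_i\la g_i,u\ra+(b+\mu A_k)V_v(u)$.
\State $\bar v_k=(A_{k-1}\bar v_{k-1}+\alpha_kv_k)/A_k$.
\EndFor
\State \Return $v_+=v_m$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

The next lemma says that \textsc{Step} satisfies the three-point inequality of an exact proximal step, up to a factor $1+5\theta$ and a small additive error.

\begin{lemma}\label{lem:step}
Fix $f$, $v\in\X$ and $h$, and let $v_+=\textsc{Step}(f,v,h)$. There is a random variable $\mathcal E$ with $\E\mathcal E\lesssim\eta$ such that, simultaneously for all $u\in\X$,
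\begin{equation}\label{step}
\min_{x\in\X}\Big\{f(x)+\frac{V_v(x)}h\Big\}\le f(u)+\frac{1+5\theta}hV_v(u)-\frac1hV_{v_+}(u)+\mathcal E .
\end{equation}
\end{lemma}
\begin{proof}
Put $S=\sum_k\|v_k-v_{k-1}\|_p^2$ and $\bar V=\sum_k\alpha_kV_v(v_k)$. We have $A_m=1$, $\alpha_k^2/A_k\le4/m^2$ and $\sum_k\alpha_k^2\le2/m$.

\textbf{Step 1.} Since $\bar v_k-w_k=\alpha_k(v_k-v_{k-1})/A_k$, property (S2) and convexity give
\begin{align*}
A_kF(\bar v_k)&\le A_k\big[F(w_k)+\la\nabla F(w_k),\bar v_k-w_k\ra\big]+\tfrac b4\|v_k-v_{k-1}\|_p^2\\
&\le A_{k-1}F(\bar v_{k-1})+\alpha_k\big[F(u)+\la\nabla F(w_k),v_k-u\ra\big]+\tfrac b4\|v_k-v_{k-1}\|_p^2 .
\end{align*}
Summing over $k$,
\begin{equation}\label{s1}
F(\bar v_m)-F(u)\le\sum_k\alpha_k\la\nabla F(w_k),v_k-u\ra+\tfrac b4S .
\end{equation}

\textbf{Step 2.} Let $\Psi_0=bV_v$, so that $\Psi_0(v_0)=0$. By Lemma~\ref{fact:three},
\begin{align*}
\Psi_k(v_k)&\ge\Psi_{k-1}(v_{k-1})+\tfrac b2\|v_k-v_{k-1}\|_p^2+\alpha_k\big(\la g_k,v_k\ra+\mu V_v(v_k)\big),\\
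\Psi_m(u)&\ge\Psi_m(v_m)+(b+\mu)V_{v_+}(u).
\end{align*}
Adding these inequalities, we get
\begin{equation}\label{s2}
\sum_k\alpha_k\la g_k,v_k-u\ra\le(b+\mu)\big(V_v(u)-V_{v_+}(u)\big)-\mu\bar V-\tfrac b2S .
\end{equation}

\textbf{Step 3.} Write $g_k-\nabla F(w_k)=\beta_k+\zeta_k$, where $\beta_k$ is the conditional bias and $\zeta_k$ is a martingale difference. For the bias, split $u-v_k=(u-v)+(v-v_k)$. For the martingale part, split $u-v_k=(u-v)+(v-v_{k-1})+(v_{k-1}-v_k)$. Young's inequality and the left part of \eqref{triangle} yield
\begin{equation}\label{s3}
\sum_k\alpha_k\la\beta_k+\zeta_k,u-v_k\ra\le2bV_v(u)+b\bar V+\tfrac b4S+\mathcal E',
\end{equation}
where
\[
\mathcal E'=\frac1b\sum_k\big(\alpha_k\|\beta_k\|_q^2+\alpha_k^2\|\zeta_k\|_q^2\big)+\frac1{2b}\Big\|\sum_k\alpha_k\zeta_k\Big\|_q^2+\sum_k\alpha_k\la\zeta_k,v-v_{k-1}\ra .
\]
This variable does not depend on $u$, and its last sum has mean zero. By (S3) and Lemma~\ref{fact:mart}, $\E\mathcal E'\lesssim\eta/(bh)\lesssim\eta$.

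\textbf{Step 4.} Add \eqref{s1}--\eqref{s3}, and use $V_v(\bar v_m)\le\bar V$ and $b+\mu\ge1/h$:
\[
F(\bar v_m)+\frac{1+\theta}hV_v(\bar v_m)\le F(u)+\frac{1+5\theta}hV_v(u)-\frac1hV_{v_+}(u)+\mathcal E' .
\]
By (S1), there is $x\in\X$ with $F(\bar v_m)\ge f(x)+\frac{2n}{\theta\nu h}\|x-\bar v_m\|_2^2$. By \eqref{triangle}, the left-hand side is therefore at least $f(x)+V_v(x)/h$. Take $\mathcal E=\mathcal E'+\max_\X(F-f)$ and use (S1) once more. \qed
\end{proof}

\begin{lemma}\label{lem:tree}
Suppose that every block loss has an $h$-surrogate for every $h\in[\eta,1/\eta]$. Then Algorithm~\ref{alg} satisfies $\E\,\varepsilon_{sad}(\bar z)\lesssim\eta$ and makes $\lesssim\nu/\eta^2$ calls in expectation.
\end{lemma}
\begin{proof}
Let $f_t=\varphi(\cdot,y_t)$, and let $B$ be the set of rounds recorded by a run of \textsc{Play} at level $j$ with $v^x=v$. We show by induction that
\begin{equation}\label{regret}
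\sum_{t\in B}f_t(x_t)\le\sum_{t\in B}f_t(u)+a_jV_v(u)+R_B\qquad\text{for all }u\in\X,
\end{equation}
where $R_B$ does not depend on $u$. For $j=0$ we have $f_t(v)-f_t(u)\le\|u-v\|_p\le a_0V_v(u)+\eta/2$, so we take $R_B=\eta/2$.

Let $B$ have level $j+1$ and halves $B',B''$. Minimize the right-hand side of \eqref{regret} for $B'$ over $u$, and apply \eqref{step} with $h=h_j=2^j/a_j$. For every $u\in\X$ this gives
\[
\sum_{t\in B'}f_t(x_t)\le\sum_{t\in B'}f_t(u)+a_{j+1}V_v(u)-a_jV_{v_+}(u)+2^j\mathcal E+R_{B'} .
\]
The half $B''$ starts from $v_+$. Adding \eqref{regret} for $B''$ cancels the term $a_jV_{v_+}(u)$ and proves the claim with $R_B=R_{B'}+R_{B''}+2^j\mathcal E$.

Conditionally on the past, the input of each \textsc{Step} is fixed, so Lemma~\ref{lem:step} gives $\E\mathcal E\lesssim\eta$. Each player runs \textsc{Step} with $h=h_j$ exactly $T/2^{j+1}$ times. Hence the whole run has $\E R_B\lesssim JT\eta\lesssim T\eta$. Also $a_JV_{x_1}(u)\le e/\eta=eT\eta$. The same holds for the player $y$. By convexity-concavity,
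\[
T\varepsilon_{sad}(\bar z)\le\max_{x\in\X}\sum_t\big(\varphi(z_t)-\varphi(x,y_t)\big)+\max_{y\in\Y}\sum_t\big(\varphi(x_t,y)-\varphi(z_t)\big),
\]
which proves the first statement. By (S4), one \textsc{Step} with $h=h_j$ takes $\lesssim\nu h_j/\eta\le\nu2^j$ calls in expectation. The total is $\lesssim J\nu T\lesssim\nu/\eta^2$. \qed
\end{proof}

It remains to construct surrogates. Let $\lambda=\eta/n$, $\rho>0$ and $\sigma^2=\lambda\rho$. Let $\mathsf u$ be the uniform probability measure on $\X$, taken in the affine hull of $\X$. For $w\in\R^n$ define the probability measures
\[
\pi^0_w\propto e^{-\|x-w\|_2^2/(2\sigma^2)}\,\mathsf u,\qquad
\pi_w\propto e^{-f/\lambda}\pi^0_w,\qquad
\tilde\pi_w\propto e^{-\tilde f/\lambda}\pi^0_w .
\]
The next lemma adapts the samplers of \cite{GLL,CCDR} to the target $\tilde\pi_w$, whose density may be discontinuous and not log-concave.

\begin{lemma}\label{lem:sampler}
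Assume \eqref{light}, $\Delta\le\lambda$ and $\frac{\theta\eta}{4n}\le\rho\le\frac1{4\eta}$. With $\lesssim1+\rho/\lambda$ calls, all at feasible points, one can draw a point of $\X$ whose law is within total variation distance $\sigma^2$ of $\tilde\pi_w$.
\end{lemma}
\begin{proof}
Let $r=\lceil C_2\ell\rceil\ge2$ and $s=\lambda/(C_1r^{3/2})$. The constants $C_1,C_2\ge1$ are chosen below, in this order. Note that $\sigma^2<1$ and $\ln(1/\sigma^2)\le C\ell$.

\textbf{Step 1. The ideal chain.} Start from $\pi^0_w$. Given the current point $x$, draw $\hat x\sim\mathcal N(x,s^2I)$, and then draw the next point from the law proportional to
\begin{equation}\label{rgo}
e^{-\tilde f/\lambda}Q,\qquad\text{where }Q\propto e^{-\|\cdot-\hat x\|_2^2/(2s^2)}\pi^0_w .
\end{equation}
This is the conditional law of $x$ given $\hat x$ when $x\sim\tilde\pi_w$. By Lemma~\ref{fact:lsi}(a,b), $\tilde\pi_w$ satisfies $\mathrm{LSI}(e^2\sigma^2)$. By Lemma~\ref{fact:lsi}(d) and the data processing inequality, each transition divides the KL divergence to $\tilde\pi_w$ by at least $1+s^2/(e^2\sigma^2)$. The initial divergence is at most the oscillation of $\tilde f/\lambda$, which is at most $2/\lambda+2$. By Pinsker's inequality, $R\le C\ell(1+\sigma^2/s^2)$ transitions bring the total variation distance below $\sigma^2/2$.

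\textbf{Step 2. One transition.} For $x\in\X$ let
\[
W=\big(\tilde f(x',\omega)-\tilde f(x,\omega)\big)/\lambda
\]
with fresh $x'\sim Q$ and $\omega$. One copy of $W$ takes one call. Let $\bar W$ be $W$ clipped to $[-3,3]$, and put $\phi(x)=\E[W\mid x]$ and $\bar\phi(x)=\E[\bar W\mid x]$. The law \eqref{rgo} is proportional to $e^\phi Q$.

Draw $x\sim Q$, draw $k\sim\mathrm{Poisson}(6)$, and accept $x$ with probability $\prod_{i\le k}(3+\bar W_i)/6$, using conditionally independent copies $\bar W_i$. Repeat until acceptance. Given $x$, the acceptance probability is $e^{\bar\phi(x)-3}$, so the accepted point has law proportional to $e^{\bar\phi}Q$.

A trial with $k=0$ always accepts. Thus the number of calls is at most the sum of the Poisson variables before the first zero, and this sum has an exponential tail. We interrupt the loop after $Cr$ calls and return the current proposal. This changes the law by at most $e^{-r}$.

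\textbf{Step 3. The effect of clipping.} Let $Z=(f(x',\omega)-f(x,\omega))/\lambda$ with independent $x,x'\sim Q$. The measure $Q$ satisfies $\mathrm{LSI}(s^2)$, and \eqref{light} implies $\E M(\xi)^r\le e\,r!$. Applying Lemma~\ref{fact:lsi}(c) for fixed $\omega$, we get
\[
(\E|Z|^r)^{1/r}\le Cr^{3/2}s/\lambda\le1/e
\]
for a suitable $C_1$. Since $|W-Z|\le2$, we have $|W-\bar W|\le(|Z|-1)_+\le|Z|^{r/2}$. Hence $\E_Q(\phi-\bar\phi)^2\le e^{-r}$.

Next, $\phi\le2+(\E_Qf-f)/\lambda$ and $s\le\lambda$, so Lemma~\ref{fact:lsi}(c) gives $\E_Qe^{2\phi}\le e^6$. Also $e^{2\bar\phi}\le e^6$, and $\E_Qe^\phi\ge1$ because $\E_Q\phi=0$. The total variation distance between the laws proportional to $e^\phi Q$ and $e^{\bar\phi}Q$ is therefore at most
\[
\frac{\E_Q|e^\phi-e^{\bar\phi}|}{\E_Qe^\phi}\le\E_Q\big[e^{\max\{\phi,\bar\phi\}}|\phi-\bar\phi|\big]\le\sqrt2\,e^{3-r/2}.
\]
So the implemented chain differs from the ideal one by at most $30Re^{-r/2}$. We have $R\le C\ell(1+r^3\rho/\lambda)$ and $\rho/\lambda\le n/\eta^2$. For a large enough $C_2$, the difference is at most $\sigma^2/2$. The number of calls is at most $CrR\lesssim1+\rho/\lambda$. \qed
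\end{proof}

\begin{lemma}\label{lem:gibbs}
Assume \eqref{light} and
\begin{equation}\label{noise}
\Delta\le\frac\eta n\min\Big\{1,\ \max\big\{\nu/\sqrt n,\ \eta\sqrt\nu\big\}\Big\}.
\end{equation}
Then every block loss has, for every $h\in[\eta,1/\eta]$, an $h$-surrogate that queries only feasible points.
\end{lemma}
\begin{proof}
Put
\[
H=\min\Big\{\frac h\eta,\frac n\nu\Big\},\quad \rho=\frac{\bar\rho}H,\quad m_0=\sqrt{\frac{Hn}\nu},\quad m=\Big\lceil\frac{\sqrt{32}\,m_0}\theta\Big\rceil,\quad P=\frac H{m_0}.
\]
Then $H\ge1$, $P\le1$, $m_0\le m\lesssim m_0$, and $\rho$ lies in the range of Lemma~\ref{lem:sampler}. Since $H\le\min\{\eta^{-2},n/\nu\}$, we also have
\begin{equation}\label{rel}
\frac\rho\lambda=\frac\theta4\cdot\frac{\nu h}{H\eta},\qquad \Delta\le\lambda,\qquad\Delta^2\le\frac{\lambda^2\nu}H .
\end{equation}
Define
\[
F(w)=-\lambda\ln\int\exp\Big(-\frac1\lambda\Big[f(x)+\frac{\|x-w\|_2^2}{2\rho}\Big]\Big)\,\mathsf u(dx).
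\]
Let $\bar x$ and $\bar x^0$ be the means of $\pi_w$ and $\pi^0_w$. The second one does not depend on $f$. Draw $\chi\sim\mathrm{Bernoulli}(P)$. If $\chi=1$, draw $x$ by Lemma~\ref{lem:sampler}. Set
\[
g(w)=\frac{w-\bar x^0}\rho+\frac\chi P\cdot\frac{\bar x^0-x}\rho .
\]

\textbf{(S1).} Since $\mathsf u$ is a probability measure, $F\ge\Mor_\rho f\ge\Mor_{\bar\rho}f$. For $w\in\X$ and $t=\min\{\eta,\rho\}$, the subset $w+t(\X-w)$ of $\X$ has measure at least $t^n$. Restricting the integral to it gives
\[
F(w)-f(w)\le2t+2t^2/\rho+n\lambda\ln(1/t)\lesssim\eta .
\]

\textbf{(S2).} Differentiation gives $\nabla F(w)=(w-\bar x)/\rho$ and $\nabla^2F(w)=\rho^{-1}\big(I-\mathrm{Cov}(\pi_w)/\sigma^2\big)$. By Lemma~\ref{fact:lsi}(a,c), $\mathrm{Cov}(\pi_w)\preceq\sigma^2I$. So $F$ is convex and $1/\rho$-smooth, and $1/\rho=4m_0^2/(\theta h)\le\theta m^2/(8h)$.

\textbf{(S3), bias.} We have $|d\tilde\pi_w/d\pi_w-1|\le e^{2\Delta/\lambda}-1\le7\Delta/\lambda$. For every Euclidean unit vector $a$,
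\[
|\E_{\tilde\pi_w}\la a,x-\bar x\ra|=\Big|\E_{\pi_w}\Big[\Big(\frac{d\tilde\pi_w}{d\pi_w}-1\Big)\la a,x-\bar x\ra\Big]\Big|\le\frac{7\Delta\sigma}\lambda .
\]
The sampling error moves the mean by at most $2\sigma^2$. Therefore
\[
\|\E g(w)-\nabla F(w)\|_2\le7\Delta/\sigma+2\lambda .
\]
By \eqref{rel}, $\Delta^2/\sigma^2\le\lambda\nu/(H\rho)=4\eta/(\theta h)$. Also $\lambda^2\le\eta^2\le\eta/h$.

\textbf{(S3), variance.} It suffices to bound the second moment of
\begin{equation}\label{decomp}
g(w)-\nabla F(w)=\frac\chi P\cdot\frac{\bar x-x}\rho+\Big(\frac\chi P-1\Big)\frac{\bar x^0-\bar x}\rho .
\end{equation}
Under $\pi_w$, the coordinates of $x-\bar x$ are sub-Gaussian with parameter $\sigma$, so $\E_{\pi_w}\|x-\bar x\|_q^2\lesssim\nu\sigma^2$. Passing to $\tilde\pi_w$ multiplies this by at most $e^2$, and the sampling error adds at most $4\sigma^2$. By \eqref{rel}, the first term of \eqref{decomp} has second moment $\lesssim\nu\lambda/(P\rho)\lesssim m_0\eta/h$.

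For the second term, consider the measures $\pi^t\propto e^{-tf/\lambda}\pi^0_w$, $t\in[0,1]$. They all satisfy $\mathrm{LSI}(\sigma^2)$. For a unit vector $a$,
\[
\Big|\frac d{dt}\E_{\pi^t}\la a,x\ra\Big|=\frac{|\mathrm{Cov}_{\pi^t}(\la a,x\ra,f)|}\lambda\le\frac{\sigma^2}\lambda=\rho .
\]
Hence $\|\bar x^0-\bar x\|_2\le\rho$, and the second term has second moment at most $1/P-1$. If $H=n/\nu$, this is zero. Otherwise $H=h/\eta$ and $1/P=m_0\eta/h$.

\textbf{(S4).} Since $\nu h/(H\eta)\ge1$, one run of the sampler takes $\lesssim\nu h/(H\eta)$ calls. Multiplying by $P$ gives $\nu h/(m_0\eta)\lesssim\nu h/(m\eta)$. \qed
\end{proof}

We can now state the main theorem in the original scale.

\begin{theorem}\label{th_main}
Consider problem \eqref{problem} on arbitrary convex compact sets, with an $\ell_p$ set-up, $p\in[1,2]$, and an oracle satisfying \eqref{oracle} and \eqref{light}. There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le M\Omega/2$ and $\Lambda=C\ln^C(nM\Omega/\varepsilon)$, and suppose that
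\begin{equation}\label{main_noise}
\Delta\le\frac{\varepsilon}{\Lambda n}\min\Big\{1,\ \max\Big\{n^{2/q-1/2},\ \frac{n^{1/q}\varepsilon}{M\Omega}\Big\}\Big\}.
\end{equation}
Then Algorithm~\ref{alg}, with a suitable $J$ and the surrogates of Lemma~\ref{lem:gibbs}, stopped after at most
\[
N=\Lambda\,\frac{n^{2/q}M^2\Omega^2}{\varepsilon^2}
\]
calls, returns $\bar z\in\Z$ with $\E\,\varepsilon_{sad}(\bar z)\le\varepsilon$. All queried points lie in $\Z$. For $p\in[4/3,2]$, condition \eqref{main_noise} reads $\Delta\le\varepsilon/(\Lambda n)$.
\end{theorem}
\begin{proof}
Rescale so that $M=\Omega=1$, and suppose first that \eqref{noise} holds. By Lemmas~\ref{lem:tree} and~\ref{lem:gibbs}, the expected gap is $\lesssim\eta$.

The number of sampler runs in one \textsc{Step} is binomial with mean $mP\ge1$. By the Chernoff bound, it exceeds $C\ell\,mP$ with probability at most $\eta^3$. There are fewer than $2/\eta^2$ runs of \textsc{Step}, and the bound of Lemma~\ref{lem:sampler} on the number of calls is deterministic. So the total number of calls is $\lesssim\nu/\eta^2$ outside an event of probability at most $2\eta$. If this budget is exhausted, we stop and return $z_1$. The gap never exceeds $4$, so this adds at most $8\eta$ to its expectation.

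Thus, for an absolute constant $C_0\ge1$, the expected gap is at most $C_0\ell^{C_0}\eta$ and the number of calls is at most $C_0\ell^{C_0}\nu/\eta^2$. Take the smallest $J$ with $C_0\ell^{C_0}\eta\le\varepsilon$. Then $1\le\varepsilon/\eta\le C'\ln^{C'}(n/\varepsilon)$ for an absolute constant $C'$. For large enough $C$, condition \eqref{main_noise} implies \eqref{noise}, and the number of calls is at most $N$. Finally, $p\ge4/3$ means $q\le4$, that is, $n^{2/q-1/2}\ge1$. \qed
\end{proof}

\begin{corollary}\label{cor}
Assume \eqref{oracle} and \eqref{light}. Given $N\ge1$ and $\Delta\ge0$, one can find with at most $N$ feasible calls a point $\bar z$ such that
\[
\E\,\varepsilon_{sad}(\bar z)\le C\ln^C(2nN)\left(\frac{n^{1/q}M\Omega}{\sqrt N}+n^{\max\{1,\;3/2-2/q\}}\Delta\right).
\]
\end{corollary}
\begin{proof}
Let $\varepsilon$ be one quarter of the right-hand side. If $\varepsilon>M\Omega/2$, return $z_1$, whose gap is at most $2M\Omega$. Otherwise, for large $C$ we have $M\Omega/\varepsilon\le\sqrt N$, and Theorem~\ref{th_main} applies within the budget. \qed
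\end{proof}

Table~\ref{tab} compares the results. For $p\ge4/3$, Theorem~\ref{th_main} increases the noise level of \cite{Dvinskikh} by the factor $M\Omega/(\varepsilon\sqrt n)$, up to logarithms. For $p<4/3$ it increases it by at least $n^{2/q-1}M\Omega/\varepsilon$. Both factors are unbounded as $\varepsilon\to0$. When the factor is below one and queries outside $\Z$ are allowed, the earlier method remains preferable.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Result & $p$ & Calls & Noise $\Delta$ & Moment of $M(\xi)$ & Stays in $\Z$\\ \hline
\cite{BSG} & $[1,2]$ & $n^{2/q}/\varepsilon^2$ & $\varepsilon^2/n^{1/2+1/q}$ & second & no\\ \hline
\cite{Dvinskikh} & $[1,2]$ & $n^{2/q}/\varepsilon^2$ & $\varepsilon^2/n^{1/2}$ & second & no\\ \hline
Theorem~\ref{th_main} & $[4/3,2]$ & $n^{2/q}/\varepsilon^2$ & $\varepsilon/n$ & exponential & yes\\ \hline
Theorem~\ref{th_main} & $[1,4/3)$ & $n^{2/q}/\varepsilon^2$ & $\varepsilon/n^{3/2-2/q}$ & exponential & yes\\ \hline
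Theorem~\ref{th_var} & $2$ & $n/\varepsilon^2$ & $\varepsilon^{1+2/L}/n$ & second & no\\ \hline
\end{tabular}
\caption{Calls and admissible noise for $M=\Omega=1$, without logarithmic factors. In the last row, $L$ is any fixed positive integer.}\label{tab}
\end{table}

Optimality follows from two known lower bounds for minimization over the Euclidean ball of radius $R$. This is the case of \eqref{problem} in which $\Y$ is a point.
\begin{itemize}
\item Any method with $N$ calls has worst-case expected error at least $cMR\min\{1,\sqrt{n/N}\}$, already for $\Delta=0$ and linear functions with Gaussian coefficients \cite{DJWW}.
\item Let $\ell_N=\ln(8(2N+1))$, $n\ge8\ell_N$ and $\varepsilon\le MR/8$. If
\[
\Delta\ge\frac{8\varepsilon\ell_N}n+\frac{16\sqrt2\,\varepsilon^2\sqrt{\ell_N}}{MR\sqrt n},
\]
then no method with $N$ calls guarantees expected error $\varepsilon$, even with queries anywhere in $\R^n$ \cite[Corollary~W.5]{DornAd}.
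\end{itemize}
On this ball, $d=\frac12n^{2/p-1}\|\cdot\|_2^2$ defines an $\ell_p$ set-up with $n^{2/q}\Omega^2=nR^2$. Let $\varepsilon\le cMR/\sqrt n$, with $MR/\varepsilon$ polynomial in $n$. Then for $p\in[4/3,2]$ neither the number of calls nor the noise level in Theorem~\ref{th_main} can be improved by more than logarithmic factors. For the noise level, this remains true with any polynomial number of calls.

\subsection{Stochastic noise with a finite second moment}

High-accuracy sampling needs light tails \cite{CCDR}, so Lemma~\ref{lem:sampler} does not extend to the assumptions of \cite{BSG}. Lemmas~\ref{lem:prox}--\ref{lem:tree} use only that $\varphi$ is $M$-Lipschitz, so it is enough to supply another surrogate. In this subsection $p=2$ and $\nu=n$. As in \cite{BSG}, we assume that the oracle \eqref{oracle} is available on the $(\varepsilon/M)$-neighbourhood of $\Z$, that $\varphi$ is convex-concave there, and that on this neighbourhood
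\begin{equation}\label{heavy}
\varphi(\cdot,\xi)\text{ is $M(\xi)$-Lipschitz w.r.t. }\|\cdot\|_2,\qquad\E M(\xi)^2\le M^2 .
\end{equation}
Fix an integer $L\ge1$. The constants hidden in $\lesssim$, including the exponent of $\ell$, may now depend on $L$. Let
\[
\Sm_r\phi(x)=\E\,\phi\big(x+r(\mathbf b+\mathbf b')/2\big),
\]
where $\mathbf b,\mathbf b'$ are independent and uniform in the Euclidean unit ball.

\begin{lemma}\label{lem:nested}
Assume \eqref{heavy}, $M=\Omega=1$, $\eta\le\varepsilon$ and $\Delta\le c\,\eta^{1+2/L}/n$ with a small enough absolute constant $c$. Then every block loss has an $h$-surrogate for every $h\in[\eta,1/\eta]$.
\end{lemma}
\begin{proof}
Put $K=(h/\eta)^{1/L}\in[1,\eta^{-2/L}]$, $\rho_i=\frac{\theta\eta}{4L}K^i$ and $r_i=\sqrt{\eta\rho_i}$ for $0\le i\le L$. Then $r_0<\varepsilon$ and $\rho_L=\bar\rho/L$. Define
\[
F_0=\Sm_{r_0}f,\qquad F_i=\Sm_{r_i}\Mor_{\rho_i}F_{i-1},\qquad F=F_L ,
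\]
and define $\tilde F_i$ in the same way starting from $\tilde f$.

\textbf{Step 1. Properties (S1) and (S2).} All $F_i$ are convex. By Jensen's inequality, $F_0\ge f$ on $\X$ and $F_i\ge\Mor_{\rho_i}F_{i-1}$. Since $\Mor_a\Mor_{a'}\ge\Mor_{a+a'}$ and $\rho_1+\dots+\rho_L\le\bar\rho$, we get $F\ge\Mor_{\bar\rho}f$. On $\X$ we also have $F_0\le f+\eta$ and $F_i\le F_{i-1}+r_i^2/(2\rho_i)=F_{i-1}+\eta/2$. This proves (S1). The function $F$ is $1/\rho_L$-smooth, so (S2) holds with $m=\lceil\sqrt{32L}/\theta\rceil\lesssim1$.

\textbf{Step 2. The noisy subproblems are strongly convex.} Neither $\Sm_r$ nor $\Mor_\rho$ increases the uniform distance between two functions. Hence $\tilde F_i-F_i$ is $\Sm_{r_i}$ applied to a function bounded by $\Delta$. By Lemma~\ref{fact:ball}, the gradient of $\tilde F_{i-1}-F_{i-1}$ is Lipschitz with constant
\[
\frac{Cn\Delta}{r_{i-1}^2}=\frac{CnK\Delta}{\eta\rho_i}\le\frac1{2\rho_i}.
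\]
So for every $w'$ the function $U=\tilde F_{i-1}+\|\cdot-w'\|_2^2/(2\rho_i)$ is $1/(2\rho_i)$-strongly convex on $\X$. Its unique minimizer $x^*=x^*(w')$ satisfies
\begin{equation}\label{mono}
\la\nabla U(x),x-x^*\ra\ge\|x-x^*\|_2^2/(2\rho_i),\qquad x\in\X .
\end{equation}
By Danskin's theorem,
\begin{equation}\label{danskin}
\nabla\tilde F_i(w)=\E\,[w'-x^*(w')]/\rho_i,\qquad w'=w+r_i(\mathbf b+\mathbf b')/2 .
\end{equation}
Lemma~\ref{fact:ball} also gives
\begin{equation}\label{topbias}
\|\nabla\tilde F_L-\nabla F\|_2^2\le Cn\Delta^2/r_L^2\lesssim\eta/h .
\end{equation}

\textbf{Step 3. Estimators.} Let $I=\lceil\log_2(n/\eta^2)\rceil$. We construct random vectors $g_i(w)$, $w\in\X$, that take at most $I^i$ calls in expectation and satisfy
\begin{equation}\label{ind}
\E\|g_i(w)\|_2^2\le G_i^2,\qquad\|\E g_i(w)-\nabla\tilde F_i(w)\|_2^2\le2^{-I}G_i^2 ,
\end{equation}
where $G_0^2=C(n+L/\theta)$ and $G_i^2=CI\,G_{i-1}^2$. We take $C\ge4$, so that $G_0\ge r_i/\rho_i$ for all $i$.

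Let $\mathbf e$ be uniform on the unit sphere, $\tau=r_0/2$ and $x=w+\tau\mathbf b$. Set
\[
g_0(w)=\frac n{2\tau}\big(\tilde f(x+\tau\mathbf e,\omega)-\tilde f(x-\tau\mathbf e,\omega)\big)\mathbf e .
\]
Averaging first over $\omega$ and $\mathbf b$ and then using Lemma~\ref{fact:ball}, we get $\E g_0=\nabla\tilde F_0$. The same lemma gives $\E\|g_0\|_2^2\le C(n+n^2\Delta^2/r_0^2)$. Since $n\Delta\le\eta$ and $\eta^2/r_0^2=4L/\theta$, this proves \eqref{ind} for $i=0$.

Let $i\ge1$, $\rho=\rho_i$ and $G=G_{i-1}$. Draw $w'$ as in \eqref{danskin} and condition on it. By \eqref{ind}, $\|\nabla U(w)\|_2\le2G+r_i/\rho\le3G$. By \eqref{mono}, $x^*$ lies in the set $\X'=\{x\in\X:\|x-w\|_2\le6\rho G\}$. With $\Pi$ the Euclidean projection onto $\X'$, run
\[
u_1=w,\qquad u_{k+1}=\Pi\Big(u_k-\gamma_k\Big[g_{i-1}(u_k)+\frac{u_k-w'}\rho\Big]\Big),\qquad\gamma_k=\frac{4\rho}{k+1}.
\]
The bracket has second moment at most $64G^2$. Put $D_k=\E\|u_k-x^*\|_2^2$. For $k<2^I$, inequalities \eqref{mono}, \eqref{ind} and Young's inequality give
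\begin{align*}
D_{k+1}&\le\Big(1-\frac{\gamma_k}{2\rho}\Big)D_k+2\gamma_k\rho\,2^{-I}G^2+64\gamma_k^2G^2\\
&\le\frac{k-1}{k+1}D_k+\frac{1032\rho^2G^2}{(k+1)^2}.
\end{align*}
By induction, $D_k\le1032\rho^2G^2/k$ for all $k\le2^I$.

Independently draw an index that equals $j$ with probability $2^{-j}$ for $1\le j\le I$, and equals $0$ otherwise. If it is $0$, set $\hat u=w$. If it is $j\ge1$, run the recursion only up to $u_{2^j}$ and set $\hat u=w+2^j(u_{2^j}-u_{2^{j-1}})$. This uses at most $I$ draws of $g_{i-1}$ in expectation. Moreover,
\[
\E\hat u=\E u_{2^I},\qquad\E\|\hat u-w\|_2^2\le\sum_{j=1}^I2^{j+1}(D_{2^j}+D_{2^{j-1}})\le CI\rho^2G^2 .
\]
By \eqref{danskin}, the vector $g_i(w)=(w'-\hat u)/\rho$ satisfies \eqref{ind}.

\textbf{Step 4. Properties (S3) and (S4).} Let $g$ be the average of $\lceil nh/\eta\rceil$ independent copies of $g_L$. Since $G_L^2\lesssim n$, its variance is $\lesssim\eta/h$. Its squared bias relative to $\nabla\tilde F_L$ is at most $2^{-I}G_L^2\lesssim\eta^2\le\eta/h$. Together with \eqref{topbias}, this proves (S3). The expected number of calls is at most $I^L\lceil nh/\eta\rceil\lesssim nh/(m\eta)$. \qed
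\end{proof}

\begin{theorem}\label{th_var}
Let $p=2$ and $0<\varepsilon\le M\Omega/2$, and let the assumptions of this subsection hold. For every integer $L\ge1$ there is a constant $C_L$ with the following property. If $\Lambda=C_L\ln^{C_L}(nM\Omega/\varepsilon)$ and
\[
\Delta\le\frac{\varepsilon}{\Lambda n}\Big(\frac\varepsilon{M\Omega}\Big)^{2/L},
\]
then Algorithm~\ref{alg}, with a suitable $J$ and the surrogates of Lemma~\ref{lem:nested}, returns $\bar z$ with $\E\,\varepsilon_{sad}(\bar z)\le\varepsilon$. It makes at most $\Lambda nM^2\Omega^2/\varepsilon^2$ calls in expectation.
\end{theorem}
\begin{proof}
Rescale so that $M=\Omega=1$, and combine Lemmas~\ref{lem:tree} and~\ref{lem:nested}. Take the smallest $J$ for which $\eta$ and the resulting bound on the gap are at most $\varepsilon$. Then $\varepsilon/\eta$ is polylogarithmic in $n/\varepsilon$. So for large $C_L$, the hypothesis of Lemma~\ref{lem:nested} and the bound on the number of calls both hold. \qed
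\end{proof}

\subsection{Admissible Set Analysis}

When $\varphi$ is defined only on $\Z$, the approach of \cite{BSG} shrinks the set, and simplices, cubes and balls are treated one at a time. For $M=\Omega=1$ and up to logarithms, it tolerates $\Delta=\varepsilon^2/n^{3/2}$ on simplices with $p=1$, and the same on cubes and balls with $p=2$. Theorem~\ref{th_main} needs no shrinking. It tolerates $\max\{\varepsilon/n^{3/2},\varepsilon^2/n\}$ for $p=1$ and $\varepsilon/n$ for $p=2$, on every pair of convex compact sets.

For a fixed $\varepsilon$ these levels are of order $1/n$, while $1/\sqrt n$ is possible with access to a neighbourhood. On the simplex this loss is unavoidable.

\begin{proposition}\label{prop}
Let $\X$ be the probability simplex in $\R^n$, $n\ge4$, let $\Y$ be a point, and let $0<\Delta\le\varepsilon\le M/8$. Suppose that a method makes at most $N$ calls, all at feasible points, and returns $\hat x\in\X$ with expected gap at most $\varepsilon$ on every instance satisfying \eqref{oracle} and \eqref{light}. Then
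\[
N\ge\frac{c\,nM^2\Delta}{\varepsilon^3\ln n}.
\]
In particular, $N=\tO(M^2/\varepsilon^2)$ is possible only if $\Delta=\tO(\varepsilon/n)$.
\end{proposition}
\begin{proof}
Let $k=\lceil4\varepsilon/\Delta\rceil\le5\varepsilon/\Delta$ and $s=c_0M/\sqrt{k\ln n}$. Let $\Gamma(x)$ be the vector with coordinates $(x_j-1/k)_+$. For $i=1,\dots,n$ and $\xi\sim\mathcal N(0,I)$, put
\[
\varphi_i(x,\xi)=-4\varepsilon x_i+s\la\xi,\Gamma(x)\ra,\qquad\delta_i(x)=4\varepsilon\min\{x_i,1/k\}.
\]
Then $|\delta_i|\le\Delta$. On the simplex, $\Gamma(x)-\Gamma(x')$ has at most $2k$ non-zero coordinates and Euclidean norm at most $\|x-x'\|_2$. So we may take $M(\xi)=4\varepsilon+s\sqrt{2k}\,\|\xi\|_\infty$, and \eqref{light} holds for a small absolute constant $c_0$.

The oracle returns $\la s\xi-4\varepsilon e_i,\Gamma(x)\ra$, where $e_i$ is the $i$-th basis vector. Let $\mathbb P_i$ be the law of the transcript and the output. Let $\mathbb P_0$ be their law when the oracle returns $\la s\xi,\Gamma(x)\ra$. By the chain rule, a call at $x,x'$ adds the $\mathbb P_0$-expectation of $8\varepsilon^2\|\Pi e_i\|_2^2/s^2$ to $\KL(\mathbb P_0\|\mathbb P_i)$, where $\Pi$ is the orthogonal projection onto the span of $\Gamma(x)$ and $\Gamma(x')$. Since $\sum_i\|\Pi e_i\|_2^2\le2$,
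\[
\frac1n\sum_i\KL(\mathbb P_0\|\mathbb P_i)\le\frac{16N\varepsilon^2}{ns^2}.
\]
On instance $i$ the gap is $4\varepsilon(1-\hat x_i)$, so $\E_i\hat x_i\ge3/4$. By Pinsker's and Jensen's inequalities,
\[
\frac34\le\frac1n\sum_i\E_i\hat x_i\le\frac1n+\sqrt{\frac{8N\varepsilon^2}{ns^2}} .
\]
Hence $N\ge ns^2/(32\varepsilon^2)$, which proves the claim. \qed
\end{proof}

\section{Possible generalizations}

Inequality \eqref{regret} is a regret bound for any adaptively chosen sequence of convex Lipschitz losses whose past members can still be queried. The scheme is therefore not tied to two players.

Three questions remain open. First, for $p<4/3$ and small $\varepsilon$, our noise level is below $\varepsilon/n$ by the factor $n^{1/2-2/q}$. An $\ell_1$ set-up is also an $\ell_{4/3}$ set-up, so on simplices the level $\varepsilon/n$ is reached with $\tO(\sqrt n/\varepsilon^2)$ calls. We do not know whether $\tO(1/\varepsilon^2)$ calls suffice. Second, under a second-moment assumption we treated only $p=2$ and lost the factor $\varepsilon^{2/L}$. Third, we did not optimize the logarithmic factors or the arithmetic cost, which is much higher than for mirror descent. It would be useful to have a single-loop method with the guarantee \eqref{new}.

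\appendix
\section{General facts}

\begin{lemma}\label{fact:three}
If $a>0$ and $v'$ minimizes $\Psi=\la s,\cdot\ra+aV_v$ over $\X$, then $\Psi(u)\ge\Psi(v')+aV_{v'}(u)$ for all $u\in\X$.
\end{lemma}
Indeed, the difference of the two sides is $\la\nabla\Psi(v'),u-v'\ra\ge0$.

\begin{lemma}[see \cite{JN}]\label{fact:mart}
For $q\in[2,\infty]$ and martingale differences $\zeta_k$ in $\R^n$,
$\E\|\sum_k\zeta_k\|_q^2\le C\ln(2n)\sum_k\E\|\zeta_k\|_q^2$.
\end{lemma}

A probability measure $\pi$ on $\R^n$ satisfies the logarithmic Sobolev inequality $\mathrm{LSI}(\kappa)$ if $\mathrm{Ent}_\pi(\phi^2)\le2\kappa\,\E_\pi\|\nabla\phi\|_2^2$ for all smooth $\phi$.

\begin{lemma}\label{fact:lsi}
Let $\pi,\pi'$ be probability measures on $\X$.
\begin{itemize}
\item[(a)] If $\pi\propto e^{-U}\mathsf u$ and $U$ is $1/\kappa$-strongly convex on $\X$ w.r.t.\ $\|\cdot\|_2$, then $\pi$ satisfies $\mathrm{LSI}(\kappa)$.
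\item[(b)] If $\pi$ satisfies $\mathrm{LSI}(\kappa)$ and $\phi$ is measurable with $|\phi|\le1$, then the measure proportional to $e^\phi\pi$ satisfies $\mathrm{LSI}(e^2\kappa)$.
\item[(c)] If $\pi$ satisfies $\mathrm{LSI}(\kappa)$ and $\phi$ is $1$-Lipschitz with $\E_\pi\phi=0$, then $\E_\pi e^{t\phi}\le e^{\kappa t^2/2}$ for all real $t$. Hence $\E_\pi\phi^2\le\kappa$ and $(\E_\pi|\phi|^r)^{1/r}\le C\sqrt{\kappa r}$ for $r\ge1$.
\item[(d)] If $\pi$ satisfies $\mathrm{LSI}(\kappa)$ and $\mathcal N_t=\mathcal N(0,tI)$, then
\[
\KL(\pi'*\mathcal N_t\,\|\,\pi*\mathcal N_t)\le\frac{\KL(\pi'\|\pi)}{1+t/\kappa}.
\]
\end{itemize}
\end{lemma}
For (a) see \cite{BL}. Parts (b) and (c) are the Holley--Stroock lemma and Herbst's argument \cite[Chapter~5]{BGL}. Part (d) is the forward step in the proof of \cite[Theorem~3]{CCSW}. It requires no smoothness of $\pi$ or $\pi'$. To see this, apply it to the smooth measures $\pi'*\mathcal N_{t_0}$ and $\pi*\mathcal N_{t_0}$, the second of which satisfies $\mathrm{LSI}(\kappa+t_0)$. Then bound their divergence by $\KL(\pi'\|\pi)$ and let $t_0\to0$.

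\begin{lemma}\label{fact:ball}
Let $\mathbf b$ and $\mathbf e$ be uniform in the Euclidean unit ball and on the unit sphere of $\R^n$.
\begin{itemize}
\item[(a)] If $\phi$ is measurable and $|\phi|\le\Delta$, then $\E\phi(\cdot+\tau\mathbf b)$ is $C\sqrt n\Delta/\tau$-Lipschitz. Moreover, $\|\nabla\Sm_r\phi\|_2\le C\sqrt n\Delta/r$, and $\nabla\Sm_r\phi$ is $Cn\Delta/r^2$-Lipschitz.
\item[(b)] If $\phi$ is $G$-Lipschitz, then $\frac n{2\tau}(\phi(x+\tau\mathbf e)-\phi(x-\tau\mathbf e))\mathbf e$ has mean $\nabla\E\phi(x+\tau\mathbf b)$ and second moment at most $CnG^2$.
\end{itemize}
\end{lemma}
For (b) see \cite{Shamir}. For (a), the uniform densities on two balls of radius $\tau$ with centres $x,x'$ are at $L^1$ distance at most $C\sqrt n\|x-x'\|_2/\tau$ \cite{DBW}. So ball averaging turns a scalar or vector function bounded by $A$ into a $C\sqrt nA/\tau$-Lipschitz one. Apply this with $\tau=r/2$, first to $\phi$ and then to the gradient of its average.

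\end{document}
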